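\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Miss}{Miss}
\DeclareMathOperator{\rank}{rank}

\title{The Memory Complexity of Boosting,\\ with Applications to Active Learning through Enriched Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active learning with enriched queries owes its exponential savings to boosting, and boosting to error $\eps$ normally stores $\log(1/\eps)$ weak hypotheses. Hopkins, Kane, Lovett, and Moshkovitz avoided this cost for classes in which successive rounds can be merged without loss. We determine, up to lower-order factors, how much memory boosting needs when no such merging is available and the weak hypotheses are only known to come from a VC class. The answer is $(\log\log(1/\eps))^{1+o(1)}$. The upper bound is attained in $O(\log(1/\eps))$ rounds by an algorithm that forgets hypotheses at random according to their age. The lower bound holds for every black-box booster, already in dual VC dimension $7$, even though the booster may use unlimited examples and scratch space. More generally, with $N$ calls to the weak learner the optimal memory is $\tilde\Theta\big(\log\frac{\log(1/\eps)}{\log N}\big)$. As a consequence, every class with finite inference dimension whose inference regions form a VC class has a reliable active learner that makes $O(\log(1/\eps))$ queries and stores $(\log\log(1/\eps))^{1+o(1)}$ points.
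\end{abstract}

\section{Introduction}\label{sec:intro}

When labels come from a human expert, a learner must be economical with its questions. Label queries alone rarely allow much economy in the worst case, but richer questions such as comparisons often do. Kane, Lovett, Moran, and Zhang (KLMZ) \cite{KLMZ} explained this through the \emph{inference dimension}. If it is finite, then queries on a few random points determine the labels of most of any distribution. This is a weak learner that never errs, and $O(\log(1/\eps))$ rounds of boosting turn it into one that labels all but an $\eps$ fraction of the space.

The price is memory, since each round adds points that all later rounds consult. KLMZ asked when this growth can be avoided. Hopkins, Kane, Lovett, and Moshkovitz (HKLM) \cite{HKLM} gave a sufficient condition, \emph{lossless sample compression}, under which each round can be folded into the previous one, and verified it for rectangles, decision trees, and planar halfspaces. They left open what can be done without it.

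This is really a question about boosting: \emph{how many of its weak hypotheses must a booster remember?} For arbitrary weak hypotheses the answer is $\Theta(\log(1/\eps))$, because the final vote must be that large \cite{Freund}. But the weak hypotheses that arise in learning, including the inference regions of the usual geometric queries, come from classes of bounded VC dimension. Then the final vote can be thinned to constant size \cite{MY}. The output no longer stands in the way of constant memory, and it is unclear whether anything does.

We show that something does, and that its size is doubly logarithmic in $1/\eps$. Our upper and lower bounds agree up to a power of $\log\log\log(1/\eps)$. They apply both to ordinary boosting and to the reliable boosting used in active learning.

\subsection{Main Results}

A \emph{black-box booster} draws examples from a stream, calls a weak learner on examples it has stored, and evaluates stored hypotheses on stored examples. Its memory is the largest number of examples and hypotheses it holds at once. We identify a weak hypothesis with its \emph{region}, the set of examples it labels correctly. In this overview the sample size $k$ of the weak learner, its edge, the VC dimension, and the confidence are constants.

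Our algorithm is a variant of AdaBoost \cite{FS}. It discards hypotheses without looking at them, and it inflates the survivors to keep the expected weights unchanged.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: Boosting by Forgetting}\\[2pt]
\textbf{Parameters:} number of rounds $T$, step size $\lambda$, positive integer $m$.\\
The region $R_i$ found in round $i$ has weight $w_i(t)=1+(t-i)/m$ at time $t\ge i$.\\[2pt]
\emph{For} $t=1,\dots,T$:
\begin{enumerate}
\item Discard each stored $R_i$ independently with probability $1/(m+t-i)$.
\item Collect $k$ examples. For each of them, draw fresh independent $U_i\sim\mathrm{Exp}(1)$, set
\[
u(z)=\lambda\sum_{i\text{ stored}} w_i(t)\,U_i\,\one[z\in R_i],
\]
and read the stream, accepting $z$ with probability $e^{-u(z)}$, until one is accepted.
\item Call the weak learner on these examples and store its region $R_t$.
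\end{enumerate}
\emph{Return} the majority vote of the stored hypotheses with weights $w_i(T)U_i$, for fresh $U_i$.
\end{minipage}}
\end{center}

The algorithm keeps about $m$ hypotheses from each dyadic range of ages. The main work is to show that $m$ may be as small as $\mathrm{poly}(\log\log T)$.

\begin{theorem}[Informal Theorem \ref{thm:upper}]
Any weak learner whose hypotheses lie in a VC class can be boosted to error $\eps$ with $O(\log(1/\eps))$ calls and memory
\[
O\big(\log\log(1/\eps)\cdot(\log\log\log(1/\eps))^4\big).
\]
\end{theorem}

No black-box booster can do much better, even with many more calls.

\begin{theorem}[Informal Theorem \ref{thm:lower}]
For all $M$ and $N$ there is a weak learner, with regions of dual VC dimension at most $7$, that no black-box booster with memory $M$ and $N$ calls can boost to error $(20N)^{-(2M+3)!}$. In particular, boosting with $\mathrm{polylog}(1/\eps)$ calls requires memory
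\[
\Omega\left(\frac{\log\log(1/\eps)}{\log\log\log(1/\eps)}\right).
\]
\end{theorem}

In the hard instance a \emph{single} weak hypothesis is correct everywhere, so all of the memory goes into finding it. The two theorems are one end of a tradeoff that we determine throughout.

\begin{corollary}[Informal Theorem \ref{thm:tradeoff}]
With $N\ge C\log(1/\eps)$ calls, the optimal memory for black-box boosting of VC classes is $\tilde\Theta(\log\rho)$, where $\rho=\log(1/\eps)/\log N$ and $\tilde\Theta$ hides powers of $\log\log\rho$.
\end{corollary}

Finally we return to active learning. Here the algorithm also uses a nearly linear number of unlabeled samples.

\begin{corollary}[Informal Theorem \ref{thm:active}]
Suppose a class has finite inference dimension, and the sets of points inferred from constant-size samples form a VC class. Then it can be reliably learned with $O(\log(1/\eps))$ queries, $\tilde O(1/\eps)$ unlabeled samples, and $(\log\log(1/\eps))^{1+o(1)}$ stored points.
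\end{corollary}

This improves exponentially on the storage of KLMZ's algorithm and assumes no compression scheme. The query bound is optimal for most classes \cite{KMT}. The storage bound is nearly optimal among learners that select points by rejection sampling against inference regions (Proposition \ref{prop:activelower}). We do not prove a lower bound for learners that inspect unqueried points in other ways.

Section \ref{sec:prelim} contains definitions and related work. We prove the upper bound in Section \ref{sec:upper} and the lower bound in Section \ref{sec:lower}. Section \ref{sec:cons} derives the two corollaries, and Section \ref{sec:further} lists open problems.

\section{Preliminaries}\label{sec:prelim}

Logarithms are base $2$ unless written $\ln$, and entropy $\Ent$ is in nats. We take $\eps$ to be smaller than a suitable constant and make the usual measurability assumptions.

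\subsection{Weak Learners}

Let $Z$ be a set of examples, $D$ a distribution on $Z$, and $\cR$ a family of subsets of $Z$ called regions.

\begin{definition}[Weak Learner]
A $(k,\eta)$-weak learner is a map $A:Z^k\to\cR$ such that $\E_{S\sim\mu^k}[\mu(Z\setminus A(S))]\le\eta$ for every distribution $\mu$ on $Z$.
\end{definition}

We read this definition in two ways. In \emph{classification}, $Z$ consists of the correctly labeled examples $(x,h(x))$, and the region of a binary hypothesis is the set on which it is right. In \emph{reliable learning}, $Z$ is the instance space, and a hypothesis is right on its region and abstains elsewhere. The error of a reliable classifier is the probability that it abstains.

A weighted list of regions \emph{misses} $z$ if the regions containing $z$ carry at most half of the weight. If $z$ is not missed, then the weighted vote is right on $z$, and $z$ lies in the union of the regions. So a bound on the missed mass bounds the error in both readings.

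Any $n$ regions divide $Z$ into \emph{cells} according to membership. The \emph{dual VC dimension} of $\cR$ is the largest $n$ for which all $2^n$ cells can be nonempty. It is finite whenever the hypotheses come from a VC class \cite{Assouad}. If it is at most $d$, where $d\geq 1$, then by the Sauer--Shelah lemma
\begin{equation}\label{eq:cells}
\text{any $n\ge1$ regions have at most $(2n)^d$ nonempty cells.}
\end{equation}

\subsection{Bounded Memory}

As in \cite{HKLM}, we count stored objects rather than the bits that describe them.

\begin{definition}[Black-Box Booster]
A black-box booster with memory $M$ is a randomized algorithm that holds at most $M$ examples and hypotheses in total. In each step it may draw an example from $D$, call $A$ on $k$ stored examples and store the result, evaluate a stored hypothesis on a stored example, or discard an object. It sees labels and the results of evaluations, but nothing else about the objects. In classification it outputs a function of the predictions of its stored hypotheses. In reliable learning it outputs their union.
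\end{definition}

There is no limit on running time, on the number of examples drawn, or on the scratch space in which the booster records what it has seen.

\subsection{Enriched Queries and Inference}

Let $H$ be a class of binary classifiers on $X$, equipped with a finite set of query types that includes labels. Each query concerns a bounded number of points and has finitely many possible answers. We assume that the target determines the answer. Write $q(S)$ for the answers to all queries on $S$. The \emph{inference region} $I(q(S))$ is the set of points on which all hypotheses consistent with $q(S)$ agree. The \emph{inference dimension} \cite{KLMZ} is the least $\kappa$ such that, under every target, every set $S$ of $\kappa$ points contains some $x\in I(q(S\setminus\{x\}))$.

Following \cite{HKLM}, let $b(n)$ and $B(n)$ be the numbers of queries and bits needed to obtain and to record $q(S)$ when $|S|=n$. A \emph{reliable and probably useful} (RPU) learner never gives a wrong label, and with probability $1-\delta$ it abstains on at most an $\eps$ fraction of $D$.

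\subsection{Related Work}

\subsubsection{Bounded Memory Learning and Boosting}

Learning with few stored examples goes back to Haussler \cite{Haussler} and Floyd \cite{Floyd}. Schapire \cite{Schapire} observed that boosting gives learners with $\mathrm{polylog}(1/\eps)$ space, and Freund's filtering algorithm \cite{Freund} stores $O(\log(1/\eps))$ hypotheses. Boosting has remained a standard source of memory upper bounds \cite{GLM,CPP}. Alon, Gonen, Hazan, and Moran \cite{AGHM} showed that weak hypotheses of bounded VC dimension allow a better dependence on the edge. We use the same assumption to save memory. We know of no earlier superconstant memory lower bound for boosting at constant edge and constant VC dimension. Ours uses a pebble game in the tradition of \cite{PH}, and the staggered resets in the construction were suggested by the breakpoint construction for automata \cite{MH}.

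\subsubsection{Sample Compression and Sparsification}

Moran and Yehudayoff \cite{MY} thin a finished vote by sampling, and Lemma \ref{lem:lucky} adapts their argument. Much smaller compression schemes are now known \cite{Cai}. These results bound the size of the output and not the memory used to find it.

Closest to our upper bound is recent work on stable compression. Zhou, Rong, and Lin \cite{ZRL} summarize an adaptive sequence of length $T$ by $O(d\log^3T)$ items using merge-and-reduce. An argument of Huang and Lu, presented and extended in \cite[Section 5]{ZRL}, lowers the exponent to two. It averages a log-partition function over a random half of the stored items, and bounds the resulting correlations by the VC dimension. We borrow this averaging. What brings the exponent down to one is Lemma \ref{lem:corr}, which shows that the correlations are far smaller when the weights are spread over many scales. Its proof uses the threshold argument of the isolation lemma \cite{MVV,BV}. Exponential perturbations \cite{KV} and keeping a few items per dyadic age \cite{HS} are familiar from online learning.

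\section{Boosting by Forgetting}\label{sec:upper}

We measure progress by the usual potential $F(u)=-\ln\E_{z\sim D}[e^{-u(z)}]$. Let $\pi_u$ be the distribution with density $e^{F(u)-u}$ with respect to $D$. Given the past, the examples collected in round $t$ are i.i.d.\ from the mixture $\mu_t=\E_U[\pi_u]$.

Forgetting preserves $u$ in expectation, but $F$ is concave, so it loses potential. We will see that the rate of loss is $\lambda/m$ times the total correlation between the variables $1-U_i$ and the events $z\in R_i$, for $z\sim\pi_u$. For $n$ regions, VC theory bounds this correlation by $O(\sqrt{dn})$. Since $n\approx m\log T$, that would require $m\gtrsim d\log T$. The next lemma replaces $n$ by the number of regions on a \emph{single} scale. The reason is that the cell of $z$ is decided one scale at a time, from the top down, and there are too few cells for many scales to have a say.

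\begin{lemma}\label{lem:corr}
Let $\cY\subseteq\{0,1\}^n$ be nonempty and let $b_y\in\mathbb{R}$ for $y\in\cY$. Let $w_1,\dots,w_n>0$, with at most $K$ of them in each interval $[2^j,2^{j+1})$. Let $U_1,\dots,U_n\sim\mathrm{Exp}(1)$ be independent, and let $Y$ be the almost surely unique $y\in\cY$ minimizing $b_y+\sum_iw_iU_iy_i$. Then
\[
\E\sum_{i=1}^n(1-U_i)Y_i\le3\sqrt K\,\big((3\log n+2)\ln|\cY|+2\big).
\]
\end{lemma}

\begin{proof}
Let $G_j=\{i:2^j\le w_i<2^{j+1}\}$, let $Y_{G_j}$ be the restriction of $Y$ to $G_j$, and let $\cU_j=(U_i:w_i\ge2^j)$.

\emph{Step 1: correlation costs entropy.} We claim that
\begin{equation}\label{eq:step1}
\E\sum_{i\in G_j}(1-U_i)Y_i\le3\sqrt K\;\Ent(Y_{G_j}\mid\cU_{j+1}).
\end{equation}
Condition on $\cU_{j+1}$, which does not affect the law of $(U_i)_{i\in G_j}$. Let $p_y=\Pr[Y_{G_j}=y]$, let $y^*$ be a most likely value, and put $S_y=\sum_{i\in G_j}(1-U_i)(y_i-y_i^*)$. Since $\E[1-U_i]=0$, the left side of \eqref{eq:step1} becomes $\sum_{y\ne y^*}p_y\,\E[S_y\mid Y_{G_j}=y]$.

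For $|s|\le1/2$ we have $\E e^{s(U_i-1)}=e^{-s}/(1-s)\le e^{s^2}$. Taking $s=1/(2\sqrt K)$ gives $\E e^{sS_y}\le e^{1/4}$. By Jensen's inequality $\exp(s\,\E[S_y\mid Y_{G_j}=y])\le e^{1/4}/p_y$. Since $p_y\le1/2$ for $y\ne y^*$,
\[
\E[S_y\mid Y_{G_j}=y]\le2\sqrt K\,\big(\ln(1/p_y)+1/4\big)\le3\sqrt K\,\ln(1/p_y).
\]
Summing over $y$ and averaging over $\cU_{j+1}$ proves \eqref{eq:step1}.

\emph{Step 2: much smaller scales are irrelevant.} Let $c=\lceil3\log n\rceil$. We claim that $\Ent(Y_i\mid\cU_{j-c})\le2/n$ for $i\in G_j$. We may assume that coordinate $i$ is not constant on $\cY$. Then $Y_i=\one[w_iU_i<\theta]$, where
\[
\theta=\min_{y:\,y_i=0}\Big(b_y+\sum_{l\ne i}w_lU_ly_l\Big)-\min_{y:\,y_i=1}\Big(b_y+\sum_{l\ne i}w_lU_ly_l\Big).
\]
Define $\theta'$ in the same way after deleting all terms with $w_l<2^{j-c}$. Each minimum decreases by at most the sum of the deleted $w_lU_l$, so $\E|\theta-\theta'|\le n2^{-c}w_i$. The variable $w_iU_i$ is independent of $(\theta,\theta')$ and has density at most $1/w_i$. Hence $Y_i$ differs from $\one[w_iU_i<\theta']$ with probability at most $n2^{-c}\le n^{-2}$. The latter indicator is a function of $\cU_{j-c}$, and a bit of mean $p$ has entropy at most $2\sqrt p$. The claim follows.

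\emph{Step 3: the entropies telescope.} The sequence $h_j=\Ent(Y\mid\cU_j)$ is nondecreasing in $j$ and lies in $[0,\ln|\cY|]$. Given $\cU_{j+1}$, the variables $\cU_{j-c}$ carry no more information about $Y_{G_j}$ than about $Y$. So
\[
\Ent(Y_{G_j}\mid\cU_{j+1})\le(h_{j+1}-h_{j-c})+\Ent(Y_{G_j}\mid\cU_{j-c})\le(h_{j+1}-h_{j-c})+\frac{2|G_j|}{n}.
\]
The sum over $j$ is at most $(c+1)\ln|\cY|+2$. Together with \eqref{eq:step1} this proves the lemma.
\end{proof}

We now analyze one run of Algorithm 1. For later use, we allow $R_t$ to be produced in any way from the past and fresh randomness. With $U\sim\mathrm{Exp}(1)$, define
\[
g(\eta,\lambda)=-\E\ln\big(\eta+(1-\eta)e^{-\lambda U}\big).
\]

\begin{proposition}\label{prop:run}
Suppose $\cR$ satisfies \eqref{eq:cells}, and $g(\eta,\lambda)\ge(1/2+\beta)\lambda$ for some $\beta\in(0,1/2]$. Let $\ell=\lfloor\log T\rfloor+1$ and $m=\lceil C\beta^{-2}d^2\log^4(2d\ell/\beta)\rceil$, where $C$ is a large absolute constant. Suppose $\E[\mu_t(Z\setminus R_t)]\le\eta$ for every $t$. Then with probability at least $\beta^2/24$, the run never stores more than $6m\ell$ regions and its final vote misses a set of mass at most $e^{-\beta\lambda T/4}$.
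\end{proposition}

\begin{proof}
Let the discarding take place in continuous time: $R_i$ is discarded at rate $1/(m+s-i)$ at time $s>i$. It then survives to time $s$ with probability $1/w_i(s)$, and at integer times this is the process of Algorithm 1. Let $u_s$ be the score at time $s$, formed with fresh $U_i$, and let $\Psi(s)=\E F(u_s)$. Before round $1$ we have $\Psi=0$.

\emph{Storage.} At any time $s\le T$ all weights lie in $[1,2^\ell)$. At most $m2^j$ indices have weight in $[2^j,2^{j+1})$, and each survives independently with probability at most $2^{-j}$. So each of the $\ell$ scales holds at most $m$ regions in expectation. By the Chernoff bound, a given scale holds more than $6m$ with probability at most $2^{-6m}$. Likewise the total number $n(s)$ exceeds $6m\ell$ with probability at most $2^{-6m\ell}$. The storage bound therefore fails with probability at most $T2^{-6m\ell}\le\beta^2/24$.

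\emph{Gain from a new region.} Let $u$ be the score just before $R_t$ is added, and let $\xi=\pi_u(Z\setminus R_t)$. The $U_i$ in $u$ are fresh, so $\E\xi=\E[\mu_t(Z\setminus R_t)]\le\eta$. Adding $R_t$ increases $F$ by $-\ln(\xi+(1-\xi)e^{-\lambda U_t})$. This is convex and decreasing in $\xi$, and $U_t$ is independent of $\xi$. By Jensen's inequality, $\Psi$ jumps by at least $g(\eta,\lambda)$.

\emph{Loss from forgetting.} Condition on the run through round $t$, and let $s\in(t,t+1)$. The coefficients $c_i$ of the indicators $\one_{R_i}$ in $u_s$ are independent. With $w=w_i(s)$, the coefficient $c_i$ equals $\lambda wU_i$ with probability $\sigma=w_i(t)/w$, and equals $0$ otherwise. For a smooth function $\phi$ with bounded derivative,
\[
\E\phi(c_i)=\phi(0)+\sigma\,\E[\phi(\lambda wU_i)-\phi(0)].
\]
Integration by parts gives $\E[\phi(\lambda wU_i)-\phi(0)]=\lambda w\,\E\phi'(\lambda wU_i)$. Since $dw/ds=1/m$ and $d\sigma/ds=-\sigma/(mw)$, we obtain
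\[
\frac{d}{ds}\E\phi(c_i)=-\frac\lambda m\,\sigma\,\E[(1-U_i)\phi'(\lambda wU_i)].
\]
We apply this to each coordinate of $F$, whose partial derivative in $c_i$ is $\pi_{u_s}(R_i)$. Removing the conditioning,
\begin{equation}\label{eq:loss}
\Psi'(s)=-\frac\lambda m\,\E\sum_{i\text{ stored at time }s}(1-U_i)\,\pi_{u_s}(R_i).
\end{equation}

To bound this, condition on the $n=n(s)$ stored regions. Let $\cY\subseteq\{0,1\}^n$ index their cells of positive mass $D_y$, and let $E_y\sim\mathrm{Exp}(1)$ be independent. Among independent exponential variables, each is the smallest with probability proportional to its rate. So, given $U$, the cell of $z\sim\pi_{u_s}$ has the same law as the minimizer of
\[
\lambda^{-1}\ln(E_y/D_y)+\sum_iw_i(s)U_iy_i .
\]
Suppose every scale holds at most $6m$ regions. For each value of $(E_y)$, Lemma \ref{lem:corr} and \eqref{eq:cells} bound the expected sum in \eqref{eq:loss} by $O(\sqrt m\,d\log^2(2m\ell))$. Otherwise we bound the sum by $n$. Since $\E n^2\le2(m\ell)^2$, this case contributes at most $(2m^2\ell^3\,2^{-6m})^{1/2}\le1$ by Cauchy--Schwarz. By the choice of $m$ the total is at most $\beta m/2$. Hence $\Psi'(s)\ge-\beta\lambda/2$.

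\emph{The final vote.} Adding gains and losses gives $\Psi(T)\ge(1+\beta)\lambda T/2$. Let $W=\sum_{i\text{ stored}}w_i(T)U_i$ be the total weight of the vote. It is a sum of $T$ independent terms, each of mean $1$ and second moment $2w_i(T)\le2T$. So $\E W=T$ and $\E W^2\le3T^2$.

Let $V=F(u_T)-\lambda W/2$. Then $\E V\ge\beta\lambda T/2$, and $V\le\lambda W/2$ because $u_T\le\lambda W$. If $p=\Pr[V\ge\beta\lambda T/4]$, then Cauchy--Schwarz gives $\beta\lambda T/4\le(\lambda/2)\sqrt{3T^2p}$, so $p\ge\beta^2/12$. Finally, the vote misses $z$ exactly when $u_T(z)\le\lambda W/2$. By Markov's inequality applied to $e^{-u_T}$, such points have mass at most $e^{-V}$.
\end{proof}

Since $-\ln(1-x)\ge x$ and $\E e^{-\lambda U}=1/(1+\lambda)$, we have
\begin{equation}\label{eq:gain}
g(\eta,\lambda)\ge(1-\eta)\frac{\lambda}{1+\lambda}.
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:upper}
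Fix $\gamma\in(0,1/2)$. Given a $(k,1/2-\gamma)$-weak learner whose regions have dual VC dimension at most $d$, a black-box booster reaches error $\eps$ with probability $1-\delta$ using $O(\log(1/\eps)\log(1/\delta))$ calls, $\mathrm{poly}(k,1/\eps,\log(1/\delta))$ examples, and memory
\[
k+O\big(d^2\log\log(1/\eps)\cdot\log^4(d\log\log(1/\eps))\big).
\]
The constants and the degree of the polynomial depend only on $\gamma$.
\end{theorem}

\begin{proof}
Take $\eta=1/2-\gamma/2$ and $\lambda=\beta=\gamma/4$. By \eqref{eq:gain}, $g(\eta,\lambda)\ge(1/2+\beta)\lambda$. Let $T=\lceil4\ln(2/\eps)/(\beta\lambda)\rceil$.

Run Algorithm 1, but whenever $\lceil e^T\ln(4/\gamma)\rceil$ examples in a row are rejected, accept the next one. We have $\E\max_zu(z)\le\lambda T$, so $\max_zu(z)>T$ with probability at most $\gamma/4$. Otherwise the cutoff is reached with probability at most $\gamma/4$. Thus the weak learner receives i.i.d.\ examples from a distribution whose expected total variation distance from $\mu_t$ is at most $\gamma/2$. This gives $\E[\mu_t(Z\setminus R_t)]\le\eta$.

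Abort the run if it is about to store more than $6m\ell$ regions. By Proposition \ref{prop:run}, with probability at least $\beta^2/24$ it ends with error at most $\eps/2$. Make $O(\log(1/\delta))$ runs in succession. Test each on $O(\log(1/\delta)/\eps)$ fresh examples, and stop at the first with empirical error at most $3\eps/4$. Chernoff and union bounds complete the proof.
\end{proof}

\section{A Nearly Matching Lower Bound}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $k,M,N\ge1$ there are a distribution $D$ on a finite set and a $(k,\frac1{k+1})$-weak learner, with regions of dual VC dimension at most $7$, such that the following holds. Every black-box booster with memory $M$ that makes at most $N$ calls has error greater than $(20N)^{-(2M+3)!}$ with probability at least $9/10$. This holds both for classification and for reliable learning.
\end{theorem}

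The hypotheses will be indexed by the leaves of a tree, which we think of as times. Each example is missed during a recent window of time at every scale of the tree. Longer windows are rarer, so a booster can expose the examples that span a node only by holding two hypotheses far apart inside it. This leads to a pebble game. To keep all masses large, the windows must be reset regularly. Independent resets at all scales would create a large shattered set, so we reset one window per scale at a time, in rotation.

\subsection{The Construction}

Let $r=2M$ and $L=N+1$. The nodes of the tree are the strings of length at most $r$ over $\{0,\dots,L-1\}$. We write $un$ for child $n$ of $u$, and $\Lambda(v)$ for the set of leaves below $v$. Leaves are ordered lexicographically. Set $\Delta_r=1$ and $\Delta_j=(j+2)\Delta_{j+1}+1$, so that $\Delta_0\le(r+2)!/2$.

The set $Z$ consists of a special point $\bot$ and all pairs $(v,a)$, where $v$ has depth $j$ and $a\in\{0,\dots,j\}$. Let $z_*=(\mathrm{root},0)$. If $v=un$ has depth $j\ge1$, the \emph{parent} of $(v,a)$ is $(u,p)$ with $p=(n-a)\bmod j$. Starting from $P(z_*)=\varnothing$ and $\omega(z_*)=0$, define
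\[
P(v,a)=P(u,p)\cup\bigcup_{\max(0,n-a)\le n'<n}\Lambda(un'),\qquad\omega(v,a)=\omega(u,p)+a\Delta_j .
\]
For a node $v$ of any depth $j$, put
\[
\Miss(v,a)=P(v,a)\cup\Lambda(v),\qquad\rank(v,a)=\omega(v,a)+\Delta_j .
\]
Let $\Miss(\bot)=\varnothing$ and $\rank(\bot)=0$. The distribution is $D(z)\propto\zeta^{\rank(z)}$, where $\zeta=1/(10MN|Z|)$. The regions are $R_t=\{z:t\notin\Miss(z)\}$ for each leaf $t$, and $R_\infty=Z$.

Let $\tau(\bot)$ be the first leaf. Let $\tau(v,a)$ be the first leaf after $\Lambda(v)$, or $\infty$ if there is none. All leaves in $\Miss(z)$ precede $\tau(z)$, so $z\in R_t$ whenever $t\ge\tau(z)$. The weak learner is
\[
A(z_1,\dots,z_k)=R_{\max_i\tau(z_i)}.
\]
It fails on a test point only if that point has a strictly larger value of $\tau$ than all $k$ samples. By symmetry this has probability at most $1/(k+1)$.

Given a set $J$ of leaves, call a leaf \emph{ready} if it lies in $J$. Call an internal node $v$ \emph{ready} if $J$ meets both $\Lambda(vn)$ and $\Lambda(vn')$ for some $n'\ge n+2$. The cell of $z$ with respect to $(R_t)_{t\in J}$ is determined by its \emph{trace} $\Miss(z)\cap J$.

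\begin{lemma}\label{lem:ready}
If $(v,a)$ has minimum rank among the points with its trace on $J$, then $v$ is ready.
\end{lemma}

\begin{proof}
We first show by induction on depth that $P(v,a)=\Miss(z)$ for some $z$ with $\rank(z)\le\omega(v,a)$. At the root take $z=\bot$. Now let $v=un$. If $a=0$ or $n=0$, then $P(v,a)=P(u,p)$ and induction applies. Otherwise take $z=(u(n-1),a-1)$. It has the same parent as $(v,a)$, so $\Miss(z)=P(v,a)$ and $\rank(z)=\omega(v,a)$.

Suppose $v$ is not ready. If $J\cap\Lambda(v)=\varnothing$, the point $z$ just found has the same trace as $(v,a)$ and smaller rank. Otherwise $v$ is an internal node, say of depth $j$. Let $vn$ be its last child that meets $J$. Only the children $n-1$ and $n$ can meet $J$. Choose $a'\in\{1,\dots,j+1\}$ with $n-a'\equiv a\pmod{j+1}$, so that $(vn,a')$ has parent $(v,a)$. Since $a'\ge1$, the two points have the same trace. But
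\[
\rank(vn,a')\le\omega(v,a)+(j+2)\Delta_{j+1}<\rank(v,a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vc}
The regions have dual VC dimension at most $7$.
\end{lemma}

\begin{proof}
We claim that for every leaf $s$ and every node $v$ of depth $j$, the set $\{a:s\in P(v,a)\}$ is an arc of the cycle $\mathbb{Z}_{j+1}$, possibly empty or full. This is clear at the root, so let $v=un$. If $s\in\Lambda(un')$ for some $n'$, the set is $\{a:a\ge n-n'\}$ when $n'<n$, and is empty otherwise. If $s\notin\Lambda(u)$, it is by induction the preimage of an arc under $a\mapsto(n-a)\bmod j$. This map identifies the adjacent elements $j$ and $0$ and then reflects the cycle, so the preimage is an arc.

Let $J$ be a set of $q$ leaves. By Lemma \ref{lem:ready}, each nonempty trace on $J$ comes from a point $(v,a)$ with $\Lambda(v)\cap J\ne\varnothing$. The nonempty sets $\Lambda(v)\cap J$ form a laminar family, so there are at most $2q-1$ of them. Fix one, and let $t$ be its last leaf. The parent maps are onto, so $(v,a)$ has a descendant $(t,\alpha)$, possibly itself. Since $P(t,\alpha)\setminus\Lambda(v)=P(v,a)$, the trace equals
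\[
(\Lambda(v)\cap J)\cup(P(t,\alpha)\cap J).
\]
As $\alpha$ moves around $\mathbb{Z}_{r+1}$, the second set is determined by membership in $q$ arcs, so it takes at most $2q$ values. There are thus at most $2q(2q-1)+1$ traces. For $q=8$ this is $241<2^8$. The region $R_\infty$ splits no cell, so it does not affect the bound.
\end{proof}

\subsection{A Pebble Game}

Let $J$ now be a changing set of pebbled leaves, initially empty. A move removes a pebble, or pebbles the first leaf of the tree, or pebbles the first leaf below the right sibling of a ready node. A node is \emph{empty} if there is no pebble below it, and \emph{occupied} otherwise.

A leaf other than the first can be pebbled through only one ready node, which is determined by the last nonzero digit of the leaf. This gives two facts.
\begin{enumerate}
\item[(i)] When an empty node $u$ becomes occupied, the new pebble is on its first leaf. Any other leaf would require a ready node below $u$.
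\item[(ii)] If $n\ge1$, the first leaf below $un$ can be pebbled only while $u(n-1)$ is ready.
\end{enumerate}
Applying these repeatedly gives a third.
\begin{enumerate}
\item[(iii)] If $u0,\dots,un$ are all empty at one time and $un$ is occupied at a later time, then each of $u0,\dots,u(n-1)$ is ready at some time in between.
\end{enumerate}

\begin{lemma}\label{lem:pebble}
If a node $v$ of height $h$ is empty at time $t_0$ and ready at a later time $t_1$, then at some time in $[t_0,t_1]$ there are at least $\lfloor h/2\rfloor+1$ pebbles below $v$.
\end{lemma}

\begin{proof}
We use induction on $h$. The claim is trivial for $h\le1$, so let $h\ge2$ and $p=\lfloor h/2\rfloor$. At time $t_1$ some child $vn$ with $n\ge2$ is occupied. By (iii), the child $u=v1$ is ready at some time $t_2\in(t_0,t_1)$. Let $t_3$ be the last time before $t_2$ at which $u$ is empty.

At time $t_2$, two children $ub$ and $uc$ with $c\ge b+2$ are occupied. By (iii), the node $u'=u(b+1)$ is ready at some time in $(t_3,t_2)$. By induction, at some time $t_4\in(t_3,t_2)$ there are at least $p$ pebbles below $u'$. If at that time $v$ has a pebble outside $u'$, we are done.

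Otherwise $v0$ and $u0,\dots,ub$ are all empty at time $t_4$. Since $ub$ is occupied at time $t_2$, fact (iii) shows that $u0$ becomes occupied during $(t_4,t_2]$. By (i), the new pebble is on the first leaf below $u=v1$. By (ii), $v0$ is then ready. By induction, at some time in $[t_4,t_2]$ there are at least $\lfloor(h-1)/2\rfloor+1\ge p$ pebbles below $v0$. The node $u$ is occupied throughout this interval, which gives one more.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider reliable learning first. We give the booster extra information. When it draws an example, we tell it the cell of that example with respect to the stored regions. When it makes a call, we reveal the identity of every object in its memory.

Call an example \emph{kept} if it is still stored at the first call after it was drawn. There are at most $MN$ kept examples. No new region arrives between two calls, so the decision to keep an example depends on that example only through the cell announced when it was drawn. Given everything the booster has seen before the call, a newly kept example is therefore distributed as $D$ conditioned on that cell. Ranks are integers, so it fails to have minimum rank in the cell with probability at most $|Z|\zeta$. Hence with probability at least $9/10$ every kept example has minimum rank in its cell. Assume this from now on.

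Say that $t$ is pebbled if the booster stores $R_t$ or a kept example $z$ with $\tau(z)=t$. There are never more than $M$ pebbles. A call does not change the pebbled set. When a kept example $z$ is drawn, Lemma \ref{lem:ready} shows that either $z=\bot$, or $z=(v,a)$ with $v$ ready for the indices of the stored regions. In the second case $v$ is also ready for the pebbled set. If $v$ is not the root and its last digit is less than $L-1$, then $\tau(z)$ is the first leaf below its right sibling.

So, until the root is ready, the largest digit of a pebbled leaf grows by at most one from one call to the next. It is $0$ at the first call, so it stays below $N=L-1$, and every move is legal. The root has height $2M$, so by Lemma \ref{lem:pebble} it never becomes ready. Hence the booster never obtains $R_\infty$.

Every other region omits $z_*$, so the error is at least $D(z_*)$. We have $|Z|\le2(2L)^r\le2(4N)^{2M}$, and so $1/\zeta\le(20N)^{2M+1}$. The normalizing constant of $D$ is at most $1+|Z|\zeta\le2$. Therefore
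\[
D(z_*)\ge\tfrac12\zeta^{\Delta_0}\ge\tfrac12(20N)^{-(2M+1)(2M+2)!/2}>(20N)^{-(2M+3)!}.
\]

For classification, let the instances be pairs $(z,\sigma)$, where $z\sim D$ and $\sigma$ is an independent uniform sign. The label is $\sigma$. Hypothesis $t$ predicts $\sigma$ if $z\in R_t$ and $-\sigma$ otherwise. The signs carry no information about $z$, so the argument above is unchanged. At the end, every stored hypothesis makes the same prediction on $(\bot,\sigma)$ as on $(z_*,-\sigma)$, although the labels are opposite. Any function of the predictions thus has error at least $\min(D(\bot),D(z_*))=D(z_*)$.
\end{proof}

\section{Two Consequences}\label{sec:cons}

\subsection{Trading Calls for Memory}

Extra calls can be spent on searching at random for a small vote that is already accurate. The next lemma combines the minimax proof of the hard-core lemma, due to Nisan (see \cite{Imp}), with the sampling step of \cite{MY}.

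\begin{lemma}\label{lem:lucky}
Let $A$ be a $(k,1/2-\gamma)$-weak learner with dual VC dimension at most $d$. There is $m_0=O(d/\gamma^2)$ such that the following holds for every distribution $\mu$ and every $\xi\in(0,1)$. With probability at least $\xi^{km_0}/2$, the unweighted vote of $m_0$ independent calls on $\mu$ misses a set of $\mu$-mass at most $\xi$.
\end{lemma}

\begin{proof}
Consider a game in which one player picks a density $f\le1/\xi$ with respect to $\mu$, and the other a density $\varphi\le\xi^{-k}$ with respect to $\mu^k$. The payoff is $\Pr_{z\sim f,\,S\sim\varphi}[z\in A(S)]$. Both strategy sets are convex and weakly compact in $L^2$, and the payoff is bilinear and separately continuous. So the minimax theorem \cite{Sion} applies.

Against $f$, the reply $\varphi=f^{\otimes k}$ earns at least $1/2+\gamma$. Hence a single $\varphi$ earns this much against every $f$. Let $p(z)=\Pr_{S\sim\varphi}[z\in A(S)]$. The set where $p<1/2+\gamma$ has mass less than $\xi$, since otherwise its normalized indicator would be an $f$ that does better.

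For a family of sets of VC dimension $d$, an i.i.d.\ sample of size $O(d/\gamma^2)$ estimates all their probabilities within $\gamma/2$, with probability at least $1/2$ \cite{LLS}. Apply this to the sets $\{S:z\in A(S)\}$. With probability at least $1/2$, the vote of $m_0$ draws from $\varphi$ misses no $z$ with $p(z)\ge1/2+\gamma$. Since $\varphi\le\xi^{-k}$, the same event has probability at least $\xi^{km_0}/2$ under $\mu^{km_0}$.
\end{proof}

\begin{theorem}[Tradeoff]\label{thm:tradeoff}
Fix $d\ge7$, $\gamma\in(0,1/2)$, and $k$ with $1/(k+1)\le1/2-\gamma$. There is a constant $C$ such that the following holds whenever $N\ge C\log(1/\eps)$ and $\rho=\log(1/\eps)/\log N\ge C$. Let $M^*$ be the least memory with which a black-box booster making $N$ calls reaches error $\eps$ with probability $2/3$, for every $D$ and every $(k,1/2-\gamma)$-weak learner of dual VC dimension at most $d$. Then
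\[
\Omega\left(\frac{\log\rho}{\log\log\rho}\right)\le M^*\le O\big(\log\rho\cdot(\log\log\rho)^4\big).
\]
\end{theorem}

\begin{proof}
Theorem \ref{thm:lower} gives $(2M^*+3)!\ge\log(1/\eps)/\log(20N)=\Omega(\rho)$, which is the lower bound.

Let $N_0$ be a large constant. If $N\le N_0\log^2(1/\eps)$, then $\log\rho=\Theta(\log\log(1/\eps))$ and Theorem \ref{thm:upper} gives the upper bound. So assume that $N$ is larger.

We first build a stronger weak learner. Given $\eta\le1/2$ and a stream from $\mu$, draw up to $2(4/\eta)^{km_0}\ln(4/\eta)$ votes as in Lemma \ref{lem:lucky}, one at a time. Except with probability $\eta/4$, one of them has error at most $\eta/4$. Test each vote on enough examples to separate error at most $\eta/4$ from error above $\eta/2$, with total failure probability $\eta/4$. Return the first vote that passes, or the last if none does. This procedure has expected error at most $\eta$, holds $O(1)$ objects, and makes at most $\eta^{-c}$ calls for a constant $c$. Treat the set that a vote does not miss as a region. Any $n$ such regions have at most $(2nm_0)^d$ cells, so they satisfy \eqref{eq:cells} with a larger constant exponent.

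Take $\eta=N^{-1/(2c)}$ and $\lambda=\frac12\ln(1/\eta)$, so that $\lambda\ge7$ when $N_0$ is large. Then
\[
g(\eta,\lambda)\ge\E\min(\lambda U,2\lambda)-\ln2=(1-e^{-2})\lambda-\ln2\ge3\lambda/4.
\]
Apply Proposition \ref{prop:run} with $\beta=1/4$ and $T=\lceil16\ln(2/\eps)/\lambda\rceil=O(\rho)$, obtaining $R_t$ by running the above procedure on $\mu_t$. Abort, test, and repeat a constant number of times, as in Theorem \ref{thm:upper}. The memory is $O(\log\rho\,(\log\log\rho)^4)$, and the number of calls is $O(\rho\sqrt N)\le N$.
\end{proof}

\subsection{Active Learning with Enriched Queries}

We now work in the streaming model of \cite{HKLM}, in which the learner may query only points that it has stored.

\begin{theorem}[Active Learning]\label{thm:active}
Let $(X,H)$ have inference dimension $\kappa$. Suppose that, under each target, the regions $I(q(S))$ with $|S|\le8\kappa$ have dual VC dimension at most $d$. Then $(X,H)$ is RPU-learnable with
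\[
O\big(b(8\kappa)\log(1/\eps)\log(1/\delta)\big)
\]
queries and $\tilde O(\kappa\log^2(1/\delta)/\eps)$ unlabeled samples. Apart from counters, the learner stores
\[
M=O\big(d^2\log\log(1/\eps)\cdot\log^4(d\log\log(1/\eps))\big)
\]
records, each consisting of $8\kappa$ points and $B(8\kappa)+O(\log(d\log(1/\eps)))$ bits.
\end{theorem}

\begin{proof}
We use the weak learner $S\mapsto I(q(S))$ of \cite{KLMZ}. Among any $8\kappa+1$ points, at most $\kappa-1$ are not inferred by the others, since $\kappa$ such points would violate the definition of inference dimension. By symmetry this is an $(8\kappa,1/8)$-weak learner. A region is stored as $S$, $q(S)$, and its age. Membership in it can be tested without queries.

Run Algorithm 1 with $\eta=1/4$, $\lambda=\beta=1/8$, and $T=\lceil256\ln(2/\eps)\rceil$, aborting if more than $M=6m\ell$ regions would be stored. By \eqref{eq:gain}, $g(\eta,\lambda)\ge(1/2+\beta)\lambda$. To save bits in step 2, round each coefficient $\lambda w_iU_i$ down to a multiple of $1/(100M)$ and truncate it at $32T$. Rounding moves $\pi_u$ by less than $1/32$ in total variation. By Markov's inequality, some coefficient is truncated with probability at most $1/32$. So $\E[\mu_t(X\setminus R_t)]\le1/8+1/16\le\eta$. By Proposition \ref{prop:run}, with probability at least $\beta^2/24$ the run ends with regions whose union has mass at least $1-\eps/2$.

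To limit the number of samples, end the run early if $n_0=O(\log(\kappa T)/\eps)$ points in a row are rejected. A point outside all stored regions is always accepted. So the probability of ending early while more than $\eps/2$ of the mass is uncovered is at most $8\kappa T(1-\eps/2)^{n_0}\le\beta^2/48$. Each run therefore still succeeds with probability at least $\beta^2/48$.

Repeat and test as in Theorem \ref{thm:upper}. The tests only measure coverage, so they use no queries. The output labels only inferred points, so it is reliable.
\end{proof}

The assumption on $d$ is mild. For each possible response, the condition $x\in I(q(S))$ is a first-order formula in the labeling and query relations. So $d$ is finite whenever the class and its queries are definable in an NIP structure, that is, one in which every formula defines a VC class. Examples are the real field with or without exponentiation, the $p$-adic fields, and Presburger arithmetic.

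Call an active learner \emph{filtering} if it examines a point that it has not queried only by testing membership in regions $I(q(S))$, where $S$ consists of stored, fully queried points. The learner of Theorem \ref{thm:active} is filtering. So are the streaming form of KLMZ's algorithm and Algorithm 1 of \cite{HKLM}.

\begin{proposition}\label{prop:activelower}
For all $M$ and $N$ there is a class with $\kappa\le4$ and $d=O(1)$ that no filtering learner with $M$ stored points and $N$ queries can RPU-learn with $\eps=(20N)^{-(4M+3)!}$ and $\delta=1/2$.
\end{proposition}

\begin{proof}
Let $X$ be the set $Z$ of Section \ref{sec:lower}, built for memory $2M$, with an arbitrary linear order. Let $H$ consist of the zero function and the indicators $h_z$ of single points. Besides labels there is one unary query. On $x$ it answers $0$ if the target is zero, or is $h_z$ with $z\notin R_{\tau(x)}$. Otherwise it reports whether $z<x$, $z=x$, or $z>x$.

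Take any four points. If one is labeled $1$, it determines the target. If not, two of them receive the same answer. For the answer $0$, the one with larger $\tau$ infers the other. For an inequality, the one nearer to $z$ infers the other. So $\kappa\le4$. Unless $q(S)$ determines the target, the uninferred points are those $z$ for which $h_z$ is consistent with $q(S)$. This set is a Boolean combination of $O(|S|)$ regions $R_t$ and intervals, so $d=O(1)$ by Lemma \ref{lem:vc}.

Under the zero target, $I(q(S))=\bigcup_{x\in S}R_{\tau(x)}$. A filtering learner is then a booster with $k=1$ that stores $R_{\tau(x)}$ along with each queried point $x$. It has memory $2M$ and makes at most $N$ calls. It may inspect the points it has queried, but the proof of Theorem \ref{thm:lower} allows this.
\end{proof}

\section{Further Directions}\label{sec:further}

\subsection{Looking Inside the Black Box}

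An active learner knows its class. It can therefore search the stream for points whose \emph{possible} inference regions look useful, without querying them. Our lower bound does not cover such searches. Can they achieve constant memory and $\mathrm{polylog}(1/\eps)$ queries for every class in Theorem \ref{thm:active}? By Proposition \ref{prop:activelower}, a positive answer must go beyond rejection sampling against what has been inferred.

\subsection{Sharper Bounds}

Our bounds differ by a factor of $(\log\log\log(1/\eps))^5$, and we do not know whether memory $o(\log\log(1/\eps))$ suffices with $O(\log(1/\eps))$ calls. We have also made no attempt to optimize the dependence on the edge $\gamma$ or the dimension $d$. In particular, it would be interesting to replace the dual VC dimension in Theorem \ref{thm:upper} by a polynomial in the primal one.

\end{document}
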